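\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Optimal finite-activity representations of analytic stochastic
systems with additive normal variance-mean L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

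\begin{document}
\maketitle

\begin{abstract}
We study stochastic differential equations with additive, possibly degenerate,
normal variance-mean L\'evy noise, and with a nonlinear drift that is analytic
and has bounded derivative in a complex strip. We ask how many jumps per unit
time are needed if the subordinator is to be replaced by one of finite activity,
at a total variation error of at most $\delta$. Write $L=\log(1/\delta)$ and
$N(s)=2\Phi(s)-\Phi(2s)$, where $\Phi$ is the Laplace exponent of the
subordinator. For finitely many observations in Gaussian noise, and under a mild
regularity condition on the small jumps, the least jump rate that serves a
bounded class of such models has exact order $N(L^3)$. For a nontrivial linear
model with symmetric noise it has exact order $N(L^2)$. In the normal-Gamma case
with shape parameter $\nu$, where the small jumps have no Gaussian limit, these
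rates are asymptotic to $3\nu\log\log(1/\delta)$ and $2\nu\log\log(1/\delta)$.
We also treat exact observations of systems in cascade form, which include
elliptic and Langevin equations. For a stable-like subordinator of index
$\kappa\in(0,1)$, a rate of order $L^{\max(1+\kappa,3\kappa)}$ suffices, and this
exponent is optimal in the worst case. All the upper bounds are attained by a
Gauss--Radau rule for the small jumps of the subordinator.
\end{abstract}

\section{Introduction}

Brownian motion run on a random clock is a standard model for heavy-tailed
disturbances, from asset prices~\cite{CT} to manoeuvring targets~\cite{GAG}. The
clock is a subordinator, and the result is a normal variance-mean (NVM) process.
Such noise is Gaussian once the clock is known, and inference in the L\'evy state
space model~\cite{GRK,TKG} exploits conditional Gaussianity by treating the jumps
as latent variables. The usual clocks jump infinitely often, so in practice they
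are replaced by clocks of finite activity. The jump rate of the replacement sets
the size of the latent space.

This paper determines how small that rate can be for systems of the form
\begin{equation}\label{eq:model}
dX(t)=b(X(t))\,dt+\bH\,dW(t),\qquad Y_k=\bC X(k)+U_k,\quad k=1,\dots,n.
\end{equation}
Here $W$ is a multivariate NVM process, $b$ is analytic with bounded derivative
in a complex strip, and the $U_k$ are Gaussian. Errors are measured in total
variation, so they control every test and every posterior distribution based on
the data.

Our starting point is the work of Tapia Costa, Kontoyiannis and
Godsill~\cite{TKG} on linear drift and scalar noise. In the spirit of Asmussen
and Rosi\'nski~\cite{AR}, they keep the jumps of the clock above a level $\eps$
and replace the residual by a Brownian motion. They justify this by a central
limit theorem, and show that the limit theorem fails for the normal-Gamma
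process. They ask whether a Gaussian residual is nevertheless useful in that
case, and propose an extension to multivariate noise.

Total variation bounds for the Gaussian substitution are given by Carpentier,
Duval and Mariucci~\cite{CDM} for L\'evy increments, and by Bally and
Qin~\cite{BQ} for nonlinear equations. Greater accuracy comes from matching more
moments. Tankov~\cite{Tankov} and Kohatsu-Higa, Ortiz-Latorre and
Tankov~\cite{KOT} add a compound Poisson correction and obtain any fixed order of
weak convergence for smooth test functions, allowing multiplicative noise. The
latter paper also optimises its error bound under a constraint on the jump rate.
Chi~\cite{Chi} proves higher-order total variation bounds for infinitely
divisible laws. For stable-like jumps, all these bounds are polynomial in the
jump rate. Hackmann and Kuznetsov~\cite{HK} use Gaussian quadrature to
approximate processes with completely monotone jumps, and obtain Laplace
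exponents that converge exponentially fast on compact sets.

We apply moment matching to the clock, and let the number of moments grow. We
prove total variation bounds for the nonlinear system~\eqref{eq:model} that are
exponentially small in this number. We then prove lower bounds that apply to
\emph{every} finite-activity clock. With $L=\log(1/\delta)$, the jump rates needed
for error $\delta$ in the three examples of~\cite{TKG} are as follows.

\begin{center}\small
\begin{tabular}{lccc}
\hline
 & normal- & normal tempered & generalised\\
 & Gamma & stable & hyperbolic\\
\hline
Gaussian residual, linear drift & $\nu L/2$ & $\delta^{-\kappa/(2-\kappa)}$ & $\delta^{-1/3}$\\
Best clock, linear drift & $2\nu\log L$ & $L^{2\kappa}$ & $L$\\
Best clock, analytic drift & $3\nu\log L$ & $L^{3\kappa}$ & $L^{3/2}$\\
Best clock, analytic drift, exact data & & $L^{\max(1+\kappa,3\kappa)}$ & $L^{3/2}$\\
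\hline
\end{tabular}
\end{center}

\noindent
The normal-Gamma entries are asymptotic equivalents, and the others are exact
orders. The first two rows hold for each linear model with symmetric noise that
reaches the observations. The last two are worst-case rates over a bounded class
of models. The last row concerns the transition law of $X$ for systems in cascade
form, with a lower bound given by scalar systems. The main results are
Theorems~\ref{thm:noisyopt} and~\ref{thm:exactopt}.

Several ingredients have precedents besides those above. Matching logarithmically
many moments is familiar for Gaussian mixtures~\cite{GV}. Conditioning on the
clock to obtain smoothness is used, for example, by Zhang~\cite{Zhang}. Our
estimate on quadrature nodes is a variant of the spacing theorem of Mastroianni
and Totik~\cite{MT}. The use of a Blaschke product to identify a sum of exponents
as a limit of resolution goes back to Newman~\cite{Newman}.

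\section{Background: NVM processes and state space models}

\subsection{Subordinators and NVM processes}

Throughout, $Z$ is a subordinator without drift whose L\'evy measure $Q$ has
infinite mass. Set
\[
\Phi(s)=\int(1-e^{-sz})\,Q(dz),\qquad
M^{(i)}_\eps=\int_{(0,\eps]}z^i\,Q(dz),
\]
and
\[
N(s)=2\Phi(s)-\Phi(2s)=\int(1-e^{-sz})^2\,Q(dz).
\]
The function $N$ is a smoothed count of the jumps larger than $1/s$. It increases
to infinity, and concavity of $1-e^{-x}$ gives
\begin{equation}\label{eq:Nscale}
\min(1,a^2)N(s)\le N(as)\le\max(1,a^2)N(s),\qquad a>0.
\end{equation}
The driving process is $W(t)=\mu Z(t)+B(Z(t))$, where $\mu\in\R^d$ and $B$ is an
independent Brownian motion in $\R^d$ with covariance $2t\bI$. Any other
nonsingular covariance can be absorbed into $\bH$. When $\mu=0$ we have
$\E e^{i\langle\xi,W(t)\rangle}=e^{-t\Phi(|\xi|^2)}$.

Some results need one of the following conditions.
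\begin{itemize}
\item[(R)] There are $z_0,a,c>0$ such that
$\int_Jz\,Q(dz)\ge c\,(|J|/\eps)^aM^{(1)}_\eps$ for all $\eps\le z_0$ and all
intervals $J\subset(0,\eps]$.
\item[(S$_\kappa$)] Near zero, $Q$ has a density bounded above and below by
positive multiples of $z^{-1-\kappa}$, where $\kappa\in[0,1)$.
\end{itemize}
Condition (S$_\kappa$) implies (R) with $a=1$. For $\kappa>0$ it also implies
$\Phi(s)\asymp N(s)\asymp s^\kappa$ as $s\to\infty$. Here $\asymp$ means that the
ratio is bounded above and below by positive constants. The letters $c$ and $C$
denote positive constants that may change from line to line.

\subsection{Models}

In~\eqref{eq:model} the state lies in $\R^P$, and the $U_k$ are independent
standard Gaussian vectors, independent of $W$. All dimensions are fixed. For
$r>0$ and $K\ge1$, let $\cM=\cM(r,K)$ be the class of models such that
$\|\bH\|,\|\bC\|,|\mu|\le K$ and
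\[
b:\R^P\to\R^P\text{ extends holomorphically to }\{|\im x|<r\},
\text{ with }\|\nabla b\|\le K\text{ there}.
\]
No rank condition is imposed on $\bH$ or $\bC$.

A model is \emph{linear} if $b(x)=\bA x+b_0$. A linear model is \emph{nontrivial}
if $\bC e^{\bA u}\bH$ does not vanish identically in $u$. A model is
\emph{contractive}, with constant $c_0>0$, if
$\langle y,\nabla b(x)y\rangle\le-c_0|y|^2$ for all real $x,y$.

A model is in \emph{cascade form} if $P=qd$, the state is $X=(X_1,\dots,X_q)$ with
$X_i\in\R^d$, and
\begin{equation}\label{eq:cascade}
dX_i=\big(X_{i+1}+F_i(X_1,\dots,X_i)\big)dt\quad(i<q),\qquad
dX_q=F_q(X)\,dt+dW.
\end{equation}
The case $q=1$ is a general elliptic equation with additive noise, and $q=2$
contains the nonlinear Langevin equation. Every controllable linear system with
scalar noise takes this form in companion coordinates.

\subsection{Surrogates and their cost}

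A \emph{surrogate} is a subordinator $\tilde Z$ with drift $\beta\ge0$ and finite
L\'evy measure $\tilde Q$. Its \emph{rate} is
$\lambda(\tilde Z)=\tilde Q((0,\infty))$. Replacing $Z$ by $\tilde Z$ defines
$\tilde\Phi$, $\tilde W$, $\tilde X$ and $\tilde Y_k$. With both systems started at
$x$, define
\[
E_n(\tilde Z)=\sup_x d_{\rm TV}\big((Y_k)_{k\le n},(\tilde Y_k)_{k\le n}\big),
\qquad
E_*(\tilde Z)=\sup_x d_{\rm TV}\big(X(1),\tilde X(1)\big).
\]
For a family of models, let $\Lambda_n(\delta)$ be the infimum of
$\lambda(\tilde Z)$ over the surrogates with $E_n(\tilde Z)\le\delta$ for every
model in the family. Define $\Lambda_*(\delta)$ in the same way from $E_*$. If the
family consists of one model, the surrogate may be tuned to that model. We always
write $L=\log(1/\delta)$.

\section{Quadrature of the subordinator}

Fix $\eps>0$ and an integer $m\ge0$. The measure $z^2Q(dz)$ on $(0,\eps]$ has
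infinite support. It therefore has an $m$-point Gauss rule, with nodes
$z_1,\dots,z_m\in(0,\eps)$ and weights $w_j>0$, which is exact for polynomials of
degree at most $2m-1$; see~\cite[Section~3.4]{Szego}. Put
\[
\lambda_j=\frac{w_j}{z_j^2},\qquad
\beta=M^{(1)}_\eps-\sum_{j=1}^m\lambda_jz_j,\qquad
\Pi(z)=\prod_{j=1}^m\Big(1-\frac z{z_j}\Big).
\]
The \emph{Gauss--Radau surrogate} $Z_{m,\eps}$ keeps the jumps of $Z$ above $\eps$,
adds jumps of size $z_j$ at rate $\lambda_j$, and has drift $\beta$. It is computed
from the moments $M_\eps^{(1)},\dots,M_\eps^{(2m+1)}$. For $m=0$ and $\mu=0$ it is
the Gaussian residual approximation of~\cite{TKG}.

Its error functional is
\[
\cE(g)=\int_{(0,\eps]}\big(g(z)-g(0)\big)Q(dz)-\beta g'(0)
-\sum_{j=1}^m\lambda_j\big(g(z_j)-g(0)\big),
\]
which is linear and continuous on $C^1[0,\eps]$. From now on, $p=2m+2$.

\begin{lemma}\label{lem:radau}
The functional $\cE$ vanishes on polynomials of degree less than $p$. Moreover
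$\beta=\int_{(0,\eps]}z\Pi(z)^2Q(dz)>0$, the Laplace exponent of $Z_{m,\eps}$
satisfies $\tilde\Phi\ge\Phi$ on $[0,\infty)$, and for real $g\in C^p[0,\eps]$,
\begin{equation}\label{eq:radau}
|\cE(g)|\le\frac{\|g^{(p)}\|_\infty}{p!}\,\eps^{2m}M^{(2)}_\eps .
\end{equation}
\end{lemma}

\begin{proof}
The choice of $\beta$ gives $\cE(z)=0$, and the Gauss rule gives $\cE(z^i)=0$ for
$2\le i\le2m+1$. The formula for $\beta$ is the identity $\cE(z\Pi^2)=0$.

Let $h$ be the Hermite interpolant of $g$ with double nodes $0,z_1,\dots,z_m$. Then
$\cE(g)=\cE(g-h)=\int_{(0,\eps]}(g-h)\,dQ$, and
\[
g(z)-h(z)=\frac{g^{(p)}(\xi_z)}{p!}\,z^2\prod_{j=1}^m(z-z_j)^2
\]
for some $\xi_z\in[0,\eps]$. This proves~\eqref{eq:radau}. For $g(z)=1-e^{-sz}$ we
have $g^{(p)}\le0$, so $\Phi(s)-\tilde\Phi(s)=\cE(g)\le0$.
\end{proof}

The next lemma shows that this surrogate costs about as much as plain truncation
at level $\eps/m^2$.

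\begin{lemma}\label{lem:rate}
Assume {\rm(R)}. For each $\eta>0$ there is $C_\eta$ such that
\[
\lambda(Z_{m,\eps})\le(1+\eta)\,N(C_\eta m^2/\eps),\qquad m\ge1,\quad\eps\le z_0 .
\]
\end{lemma}

\begin{proof}
Let $\sigma=\sum_j1/z_j$ and $g(z)=1-\Pi(z)^2(1+2\sigma z)$. This polynomial has
degree $2m+1$, and it satisfies $g(0)=g'(0)=0$ and $g(z_j)=1$. Hence
$\sum_j\lambda_j=\int_{(0,\eps]}g\,dQ$.

Clearly $g\le1$ on $[0,\eps]$. If $\sigma z\le1$, then $\Pi(z)\ge1-\sigma z\ge0$, so
$g(z)\le3\sigma^2z^2$. Since $\sigma\eps>1$, adding the jumps above $\eps$ gives
\[
\lambda(Z_{m,\eps})\le\int\min(1,3\sigma^2z^2)\,Q(dz)\le(1+\eta)N(C_\eta\sigma).
\]
The last step uses $\min(1,3x^2)\le(1+\eta)(1-e^{-C_\eta x})^2$, which holds for all
$x\ge0$ once $C_\eta$ is large. Finally, $\sigma\le Cm^2/\eps$ by
Lemma~\ref{lem:nodes} in Appendix~\ref{app:nodes}.
\end{proof}

\section{Convergence in total variation}

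In this section $\tilde Z=Z_{m,\eps}$, the model lies in $\cM$, and $0^0=1$.

\subsection{Preliminaries}

The error depends on how the system responds to one inserted jump. For $t>0$, let
$\ell$ be the clock that has the increments of $\tilde Z$ up to time $t$ and those
of $Z$ afterwards. For $w\in\R^d$, let $X^{t,w}$ solve the state equation with
driving path
\[
s\longmapsto\mu\ell(s)+B(\ell(s))+w\,\mathbf 1(s\ge t).
\]

\begin{lemma}\label{lem:duhamel}
Let $f:(\R^P)^n\to\R$ be smooth and bounded, with bounded derivatives of all
orders. Put
\[
v_t(w)=\E f\big(X^{t,w}(1),\dots,X^{t,w}(n)\big),\qquad
g_t(z)=\E\,v_t(\mu z+B(z)).
\]
Then
\[
\E f(X(1),\dots,X(n))-\E f(\tilde X(1),\dots,\tilde X(n))=\int_0^n\cE(g_t)\,dt .
\]
\end{lemma}

\begin{proof}
By the subordination formula~\cite[Theorem~32.1]{Sato}, the generator of $X$ is
\[
\cL u(x)=\langle b(x),\nabla u(x)\rangle
+\int\Big(\E u\big(x+\bH(\mu z+B(z))\big)-u(x)\Big)Q(dz).
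\]
The generator $\tilde\cL$ of $\tilde X$ has $\tilde Q$ in place of $Q$, and
in addition $\beta$ times the derivative of the integrand at $z=0$. Thus
\[
(\cL-\tilde\cL)u(x)=\cE\Big(z\mapsto\E u\big(x+\bH(\mu z+B(z))\big)\Big).
\]

For $t\in[k-1,k]$, freeze the first $k-1$ arguments of $f$ at
$\tilde X(1),\dots,\tilde X(k-1)$. Let $u(t,x)$ be the expectation of $f$ when its
other arguments are $X(k),\dots,X(n)$ and $X(t)=x$. By Cauchy's estimates, all
derivatives of $b$ of positive order are bounded on $\R^P$. The noise is additive,
so all spatial derivatives of the flow have deterministic bounds. Hence $u$ has
bounded spatial derivatives of all orders and solves $\partial_tu+\cL u=0$.

By It\^o's formula,
$u(t,\tilde X(t))+\int_{k-1}^t(\cL-\tilde\cL)u(s,\tilde X(s))\,ds$ is a local
martingale. It is bounded, so it is a martingale. Take expectations, sum over $k$,
and exchange $\cE$ with the expectation.
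\end{proof}

\begin{lemma}\label{lem:heat}
Let $v:\R^d\to\R$ and $0<\rho\le p$. Suppose that, for every real $w$, the map
$\zeta\mapsto v(w+\zeta)$ extends holomorphically to $|\zeta|<\rho$ with modulus at
most $\Theta$. Then $g(z)=\E v(\mu z+B(z))$ satisfies
\[
|\cE(g)|\le\Theta\,(Cp/\rho^2)^p\,\eps^{2m}M^{(2)}_\eps ,
\]
where $C$ depends only on $d$ and $K$.
\end{lemma}

\begin{proof}
For multi-indices with $|\alpha|\le2p$, Cauchy's estimates give
\[
|\partial^\alpha v|\le\Theta\,\alpha!\,(\sqrt d/\rho)^{|\alpha|}
\le\Theta\,(2p\sqrt d/\rho)^{2p}.
\]
Since $g^{(p)}(z)=\E[(\Delta+\langle\mu,\nabla\rangle)^pv](\mu z+B(z))$, it follows
that $|g^{(p)}|\le\Theta(Cp^2/\rho^2)^p$. Now apply~\eqref{eq:radau} and
$p!\ge(p/e)^p$.
\end{proof}

\subsection{Noisy observations}

The first bound needs no condition on the small jumps and no nondegeneracy of the
system.

\begin{theorem}\label{thm:noisy}
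There is $C$, depending only on $r,K,n$ and the dimensions, such that for every
$Q$, every model in $\cM$, and all $m\ge0$ and $\eps>0$,
\[
E_n(Z_{m,\eps})\le Cn\,M^{(2)}_\eps\,(Cm\eps)^{2m}.
\]
For linear models, $(Cm\eps)^{2m}$ may be replaced by $(C\eps)^{2m}$. For
contractive models, $C$ may be taken to depend on $c_0$ instead of $n$.
\end{theorem}

\begin{proof}
Given a Borel set $\mathcal A$, let
$f(x_1,\dots,x_n)=\mathbb P\big((\bC x_k+U_k)_{k\le n}\in\mathcal A\big)$. The form
of the Gaussian density shows that $f$ is entire, with
\[
|f(x_1,\dots,x_n)|\le\exp\Big(\tfrac12\sum_k|\bC\im x_k|^2\Big).
\]
In particular, Lemma~\ref{lem:duhamel} applies to $f$.

Fix the driving path and let $w$ be complex. The imaginary part $y(s)$ of
$X^{t,w}(s)$ vanishes before time $t$ and equals $\bH\im w$ at time $t$. Afterwards
it satisfies $y'=\im b(X^{t,w})$, because the noise is real. As $b$ is real on
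$\R^P$, we have $|y'|\le K|y|$. So for $|\im w|<\rho_0:=re^{-Kn}/K$, the solution
stays in the domain of $b$ up to time $n$ and is holomorphic in $w$. Consequently
$v_t$ is holomorphic there, and
\begin{equation}\label{eq:vbound}
|v_t(w)|\le\exp(C|\im w|^2),\qquad|\im w|<\rho_0 .
\end{equation}
For linear models,~\eqref{eq:vbound} holds with $\rho_0=\infty$.

For contractive models, use the expansion $\im b(x+iy)=\nabla b(x)y+O(|y|^2)$,
which is uniform in real $x$. It gives $(|y|^2)'\le-c_0|y|^2$ while $|y|$ is below
a fixed constant, and no smallness is needed if $b$ is linear. Thus
$\sum_k|y(k)|^2\le C|\im w|^2$, and both constants in~\eqref{eq:vbound} can be
chosen independently of $n$.

Apply Lemma~\ref{lem:heat} with $\rho=\min(1,\rho_0)$ to obtain
$|\cE(g_t)|\le(Cp)^p\eps^{2m}M^{(2)}_\eps$. For linear models take $\rho=\sqrt p$
and $\Theta=e^{Cp}$ instead, which gives $C^p\eps^{2m}M^{(2)}_\eps$. Integrating
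over $t$ and enlarging $C$ completes the proof.
\end{proof}

\subsection{Exact observations}

Without observation noise, the smoothing must come from $W$ itself. Given the
clock, a small change in the inserted jump can be cancelled by changing $q$
Gaussian increments at nearby times. We show that this cancellation is
holomorphic.

\begin{theorem}\label{thm:exact}
Suppose that $\Phi(s)\ge c_1s^\kappa$ for $s\ge1$, where $c_1>0$ and
$\kappa\in(0,1)$. There is $C$, depending only on $r,K,c_1,\kappa$ and the
dimensions, such that for every cascade model in $\cM$, and all $m\ge0$ and
$\eps>0$,
\[
E_*(Z_{m,\eps})\le C\,M^{(2)}_\eps\,(Cm^\gamma\eps)^{2m},
\qquad\gamma=\max(1,\,1/\kappa-1).
\]
For linear cascade models the bound holds with $\gamma=1/\kappa-1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:duhamel} with $n=1$ and a smooth, compactly supported $f$ with
$|f|\le1$. It suffices to bound $\cE(g_t)$ uniformly in $f$, the starting point and
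$t\in(0,1)$.

\smallskip
\emph{Step 1: conditioning.}
Let $\tau\in(0,1/q)$ be a small constant, to be fixed in Step~2. Choose
$a\in[0,1-\tau]$ with $a<t\le a+\tau$. For $j=1,\dots,q$, put $a_j=a+\tau(j-1)/q$
and
\[
\ell_j=\ell(a_j+\tau^2)-\ell(a_j),\qquad
G_j=B(\ell(a_j+\tau^2))-B(\ell(a_j)).
\]
The windows $(a_j,a_j+\tau^2]$ are disjoint. Since $\tilde\Phi\ge\Phi$,
\begin{equation}\label{eq:laplace}
\E e^{-s\ell_j}\le e^{-\tau^2\Phi(s)},
\end{equation}
and in particular $\ell_j>0$ almost surely. Define
\[
\theta_j(s)=\min\big\{1,\,(\ell(s)-\ell(a_j))_+/\ell_j\big\},
\]
which increases from $0$ to $1$ over the $j$th window. The driving path can be
written as
\[
\omega(s)+\sum_{j=1}^q\theta_j(s)G_j+w\,\mathbf 1(s\ge t).
\]
Given $\ell$, the $G_j$ are independent with laws $\mathcal N(0,2\ell_j\bI)$. They
are also independent of $\omega$, by the Brownian bridge decomposition.

Condition on $(\ell,\omega)$, and let $\phi$ be the density of
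$G=(G_1,\dots,G_q)\in\R^P$. Write $X^{t,w}(a+\tau)=\Psi(w,G)$. The increments of
the driving path after $a+\tau$ involve neither $w$ nor $G$. The conditional
version of $v_t$ is therefore
\[
v(w)=\int f_1(\Psi(w,G))\,\phi(G)\,dG
\]
for some function $f_1$ with $|f_1|\le1$.

\smallskip
\emph{Step 2: a uniform bound on the Jacobian.}
By Gronwall's inequality for the imaginary part of the solution, $\Psi$ is
holomorphic on a tube $|\im w|+|\im G|<r_1$, where $r_1>0$ is deterministic. For
linear models $r_1=\infty$. Let $\bJ(s',s)$ be the fundamental matrix of the
equation linearised along this solution. Then
\[
\partial_w\Psi=\bJ(a+\tau,t)\bH,\qquad
\partial_{G_j}\Psi=\int\bJ(a+\tau,s)\bH\,d\theta_j(s).
\]
By~\eqref{eq:cascade}, $\bH=(0,\dots,0,\bI)^T$ and $\nabla b=\bA_0+\nabla F$, where
$\bA_0$ is the upper block shift and $\nabla F$ is block lower triangular. Let
$\bD=\mathrm{diag}(\tau^{q-1}\bI,\dots,\tau\bI,\bI)$. Then
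\[
\bD\bH=\bH,\qquad\bD^{-1}\bA_0\bD=\bA_0/\tau,\qquad
\|\bD^{-1}\nabla F\,\bD\|\le C,
\]
with $C$ independent of $\tau$. Variation of constants gives, for
$s\in[a,a+\tau]$,
\[
\bD^{-1}\bJ(a+\tau,s)\bH=e^{\bA_0(a+\tau-s)/\tau}\bH+O(\tau).
\]
Hence $\bD^{-1}\partial_{G_j}\Psi=e^{\bA_0u_j}\bH+O(\tau)$, where $u_j=1-(j-1)/q$.

The blocks of $e^{\bA_0u}\bH$ are $u^i\bI/i!$, for $i=q-1,\dots,0$. By
Vandermonde's determinant, the matrix $\bM_0$ with block columns
$e^{\bA_0u_j}\bH$ is invertible. We may thus fix a deterministic $\tau$ so small
that, with $\bM=\bD\bM_0$,
\begin{equation}\label{eq:jac}
\|\bM^{-1}\partial_G\Psi-\bI\|\le\tfrac12,\qquad
\|\bM^{-1}\partial_w\Psi\|\le C_1
\end{equation}
on the whole tube.

\smallskip
\emph{Step 3: a holomorphic change of variables.}
Fix real $w$ and $G$, and let $\zeta\in\mathbb C^d$ satisfy
$|\zeta|<\rho_0:=r_1/(1+2C_1)$. By~\eqref{eq:jac}, the map
\[
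V\longmapsto V-\bM^{-1}\big(\Psi(w+\zeta,G+V)-\Psi(w,G)\big)
\]
is a contraction of the complex ball $|V|\le2C_1|\zeta|$ into itself. Its fixed
point $V=V(\zeta,G)$ satisfies $\Psi(w+\zeta,G+V)=\Psi(w,G)$. Iteration from $V=0$
shows that $V$ is holomorphic in $\zeta$, and real for real $\zeta$. The matrix
\[
\boldsymbol T(\zeta,G)=\partial_G\Psi(w+\zeta,G+V)^{-1}\,\partial_G\Psi(w,G)
\]
is also holomorphic in $\zeta$, and its norm is at most $3$.

For real $\zeta$, the bound~\eqref{eq:jac} shows that $\bM^{-1}\Psi(w,\cdot)$ and
$\bM^{-1}\Psi(w+\zeta,\cdot)$ are orientation-preserving diffeomorphisms of $\R^P$.
So is $G\mapsto G+V$, and its Jacobian matrix is $\boldsymbol T$. Therefore
\begin{equation}\label{eq:cov}
v(w+\zeta)=\int f_1(\Psi(w,G))\,\phi(G+V)\,\det\boldsymbol T\,dG .
\end{equation}
The argument of $f_1$ no longer depends on $\zeta$. Put
$\ell_*=\min(1,\ell_1,\dots,\ell_q)$. For complex $\zeta$, the inequality
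$2|G_j||V_j|\le|G_j|^2/2+2|V_j|^2$ gives
\[
|\phi(G+V)|\le\phi(G)\exp\Big(\sum_j\frac{|G_j|^2}{8\ell_j}
+\frac{3|V|^2}{4\ell_*}\Big).
\]
Thus~\eqref{eq:cov} extends $v$ holomorphically to $|\zeta|<\rho_0$, with
\[
|v(w+\zeta)|\le2^{P/2}3^P\exp\big(3C_1^2|\zeta|^2/\ell_*\big).
\]

\smallskip
\emph{Step 4: averaging over the clock.}
Apply Lemma~\ref{lem:heat} to $v$, with $\rho=\min(\rho_0,\sqrt{p\ell_*})$ and
$\Theta=C^p$. Since $f$ is smooth, the derivatives of $v$ have deterministic
bounds, so $\cE$ commutes with the expectation over $(\ell,\omega)$. We obtain
\[
|\cE(g_t)|\le C^p\big((p/\rho_0^2)^p+\E\ell_*^{-p}\big)\eps^{2m}M^{(2)}_\eps .
\]
The first term in the bracket is absent for linear models, where $\rho_0=\infty$.
By~\eqref{eq:laplace} and Stirling's formula,
\[
\E\ell_j^{-p}\le\frac1{\Gamma(p)}\int_0^\infty s^{p-1}e^{-\tau^2\Phi(s)}ds
\le C^p\,\frac{\Gamma(p/\kappa)}{\Gamma(p)}\le\big(Cp^{1/\kappa-1}\big)^p .
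\]
Hence $|\cE(g_t)|\le(Cp^\gamma)^p\eps^{2m}M^{(2)}_\eps$, and the result follows on
enlarging $C$.
\end{proof}

\section{Sharp bounds on the jump rate}

\subsection{Preliminaries}

The lower bounds rest on a rigidity property of Laplace exponents. Suppose a
surrogate matches $\Phi$ very accurately at $m$ suitably spaced points. It must
then also match $\Phi$ roughly at arguments of order $m$ times larger, and this
forces it to have many jumps.

\begin{lemma}\label{lem:extrap}
For each $\eta\in(0,1)$ there are $c_\eta,m_\eta>0$, depending only on $\eta$, with
the following property. If $h>0$, $m\ge m_\eta$, and a surrogate satisfies
\[
|\tilde\Phi(hj^2)-\Phi(hj^2)|\le e^{-5m},\qquad j=1,\dots,m,
\]
then $\lambda(\tilde Z)\ge(1-\eta)N(c_\eta hm^3)-1$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(\tilde Z)$, $s_j=hj^2$ and $S=chm^3$, where $c$ is small and
$m>1/c$. Thus $S>s_m$. For some real $\beta'$, the difference $D=\tilde\Phi-\Phi$
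can be written as
\[
D(s)=\beta's+\int\big(1-e^{-sz}-sz\mathbf 1(z\le1/S)\big)(\tilde Q-Q)(dz).
\]
For $\re s\ge0$, the integrand has modulus at most $2|1+s/S|^2\min(1,S^2z^2)$. Since
$\min(1,x^2)\le3(1-e^{-x})^2$, it follows that
\begin{equation}\label{eq:Dbound}
|D(s)-\beta's|\le6\,|1+s/S|^2\,(\lambda+N(S)).
\end{equation}
So $F(s)=D(s)/(1+s/S)^2$ is holomorphic in the right half-plane, and is bounded
there by $A=|\beta'|S+6(\lambda+N(S))$.

Let $\cB(s)=\prod_{j\le m}(s-s_j)/(s+s_j)$, and let $\cB_j$ be this product without
its $j$th factor. The product formulas for $\sin$ and $\sinh$ give
\[
|\cB_j(s_j)|\ge\prod_{i\ge1,\,i\ne j}\frac{|i^2-j^2|}{i^2+j^2}
=\frac{\pi j}{\sinh\pi j}\ge e^{-\pi j}.
\]
Hence the interpolant $F_0=\sum_jF(s_j)\cB_j/\cB_j(s_j)$ is bounded in the
half-plane by $me^{(\pi-5)m}\le e^{-m}$. The function $F-F_0$ vanishes at every
$s_j$. Dividing it by $\cB$ and applying the maximum principle gives
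\[
|F|\le A|\cB|+2e^{-m}.
\]

Put $\vartheta=e^{-1/(3c)}$. Since $\sum_js_j\ge hm^3/3$, for $s\in\{S,2S\}$ we have
$0<\cB(s)\le\exp(-2\sum_js_j/s)\le\vartheta$. Therefore
\[
|D(S)|\le4(A\vartheta+2e^{-m}),\qquad|D(2S)|\le9(A\vartheta+2e^{-m}).
\]
By~\eqref{eq:Dbound} at $s=S$, we have $A\le|D(S)|+30(\lambda+N(S))$. If
$\vartheta\le1/8$, this yields $A\le60(\lambda+N(S))+16e^{-m}$. Finally,
\[
N(S)-\lambda\le\int(1-e^{-Sz})^2(Q-\tilde Q)(dz)=D(2S)-2D(S)
\le1020\,\vartheta\,(\lambda+N(S))+68e^{-m}.
\]
Choose $c$ so that $2040\,\vartheta\le\eta$, take $m>\max(5,1/c)$, and rearrange.
\end{proof}

We record how the lemma applies to a linear model with $\mu=0$. Fix a vector $\xi$
such that $g(u)=|\bH^Te^{\bA^Tu}\xi|^2$ is not identically zero. As $g$ is
analytic, it is positive almost everywhere. For $s\ge0$,
\begin{equation}\label{eq:linearcf}
\big|\E e^{i\sqrt s\langle\xi,X(1)\rangle}\big|=e^{-\Phi_g(s)},\qquad
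\Phi_g(s)=\int_0^1\Phi(sg(u))\,du ,
\end{equation}
and likewise for $\tilde X$. The function $\Phi_g$ is the Laplace exponent of a
subordinator whose L\'evy measure is the image of $Q(dz)\,du$ under
$(z,u)\mapsto zg(u)$. Similarly, $\tilde\Phi_g$ is the exponent of a surrogate of
rate $\lambda(\tilde Z)$. Apply Lemma~\ref{lem:extrap} to this pair, with
$m=\lfloor L/11\rfloor$ and $h=S_0/m^2$. For small $\delta$ and any $S_0>0$, it gives
\begin{equation}\label{eq:linearlower}
\sup_{0\le s\le S_0}|\tilde\Phi_g(s)-\Phi_g(s)|\le4\sqrt\delta
\quad\Longrightarrow\quad
\lambda(\tilde Z)\ge(1-\eta)\int_0^1N\big(c_\eta LS_0\,g(u)\big)du-1 .
\end{equation}
We will check the premise using the following elementary fact, valid for
$\delta\le1/16$:
\begin{equation}\label{eq:logs}
|e^{-x}-e^{-y}|\le2\delta\ \text{ and }\ x\le L/2
\quad\Longrightarrow\quad|x-y|\le4\sqrt\delta .
\end{equation}

\subsection{Noisy observations}

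We can now prove the first main result.

\begin{theorem}\label{thm:noisyopt}
Assume {\rm(R)}, fix $n\ge1$, and let $\delta\to0$.
\begin{itemize}
\item[\rm(i)] For the class $\cM$, we have $\Lambda_n(\delta)\asymp N(L^3)$.
\item[\rm(ii)] For each nontrivial linear model with $\mu=0$, we have
$\Lambda_n(\delta)\asymp N(L^2)$.
\end{itemize}
If $N$ is slowly varying at infinity, the ratio of the two sides tends to one in
both statements. The upper bounds are attained by Gauss--Radau surrogates, and the
lower bounds hold without {\rm(R)}.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
In Theorem~\ref{thm:noisy} take $m=\lceil L\rceil$, with $\eps=c/m$ in case~(i) and
$\eps=c$ in case~(ii). If $c$ is small, the error is at most $Ce^{-2L}$, which is
below $\delta$ for small $\delta$. By Lemma~\ref{lem:rate}, the rates are at most
$(1+\eta)N(C_\eta L^3)$ and $(1+\eta)N(C_\eta L^2)$, respectively.

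\smallskip
\emph{Lower bound in {\rm(ii)}.}
Suppose $E_n(\tilde Z)\le\delta$. As the model is nontrivial, we can take
$\xi=\bC^T\xi_0$ in~\eqref{eq:linearcf} for some $\xi_0$. The characteristic function
of $Y_1$ at $\sqrt s\,\xi_0$ has modulus $\exp(-s|\xi_0|^2/2-\Phi_g(s))$. It differs
from that of $\tilde Y_1$ by at most $2\delta$. Since $\Phi_g(s)\le C(1+s)$,
\eqref{eq:logs} gives the premise of~\eqref{eq:linearlower} with $S_0=cL$. Hence
\begin{equation}\label{eq:lowlin}
\lambda(\tilde Z)\ge(1-\eta)\int_0^1N\big(c_\eta L^2g(u)\big)du-1 .
\end{equation}

\smallskip
\emph{Lower bound in {\rm(i)}.}
A small oscillating drift carries high frequencies of the noise down to a frequency
that can be observed. By using only first coordinates, we may assume that all
dimensions are one. Take $\bH=\bC=1$, $\mu=0$ and $X(0)=0$. Let $a=\sqrt\delta$ and
$m=\lfloor cL\rfloor$, where $c=\min\{1/11,1/(4r)\}$. For small $\delta$, the class
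$\cM$ contains the models with $b=0$ and with
\[
b(x)=a\,\varphi((j-1)x),\qquad\varphi\in\{\cos,\sin\},\quad1\le j\le m,
\]
because $ame^{rm}\to0$. Suppose that $E_n(\tilde Z)\le\delta$ for all of them. Since
$\E e^{iY_1}=e^{-1/2}\E e^{iX(1)}$, each of these models satisfies
\begin{equation}\label{eq:freqone}
\big|\E e^{iX(1)}-\E e^{i\tilde X(1)}\big|\le4\delta .
\end{equation}
The model $b=0$ gives $|\tilde\Phi(1)-\Phi(1)|\le C\delta$.

For the other drifts, $|X(s)-W(s)|\le a$ on $[0,1]$. Thus, along every path,
\[
e^{iX(1)}=e^{iW(1)}\Big(1+ia\int_0^1\varphi\big((j-1)W(s)\big)ds\Big)+O(a^2j),
\]
with an absolute constant in the remainder. The same expansion holds for $\tilde X$
and $\tilde W$. By independence of increments,
\[
\E e^{iW(1)+i(j-1)W(s)}=e^{-s\Phi(j^2)-(1-s)\Phi(1)}.
\]
Insert the expansions into~\eqref{eq:freqone}, subtract the case $b=0$, divide by
$a$, and combine the cosine and sine cases. Replacing $\tilde\Phi(1)$ by $\Phi(1)$
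costs $O(\delta)$, so
\[
\big|I(\tilde\Phi(j^2))-I(\Phi(j^2))\big|\le Cj\sqrt\delta,\qquad
I(x):=\int_0^1e^{-sx-(1-s)\Phi(1)}ds .
\]
Now $-I'(x)\ge c(1+x)^{-2}$ for $x\ge0$, and $\Phi(j^2)\le j^2\Phi(1)$. Consequently
\[
\min\big\{1,|\tilde\Phi(j^2)-\Phi(j^2)|\big\}\le Cj^5\sqrt\delta\le e^{-5m},
\qquad j\le m,
\]
for small $\delta$. Lemma~\ref{lem:extrap} with $h=1$ gives
$\lambda(\tilde Z)\ge(1-\eta)N(c_\eta L^3)-1$.

\smallskip
The stated orders follow from these bounds, from~\eqref{eq:Nscale}, and from
$N(s)\to\infty$. If $N$ is slowly varying, divide by $N(L^3)$ or $N(L^2)$, use
Fatou's lemma in~\eqref{eq:lowlin}, and let $\delta\to0$ and then $\eta\to0$.
\end{proof}

We can also identify the exact accuracy of the Gaussian residual, whether or not
the residual satisfies a central limit theorem.

\begin{corollary}\label{cor:gauss}
For every $Q$, every fixed $n$, and every nontrivial linear model with $\mu=0$,
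\[
E_n(Z_{0,\eps})\asymp M^{(2)}_\eps\qquad\text{as }\eps\to0 .
\]
Discarding the residual instead gives an error of at least
$cM^{(1)}_\eps\ge cM^{(2)}_\eps/\eps$ for small $\eps$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:noisy} with $m=0$. For the lower bounds, compare
the characteristic functions of $Y_1$ and $\tilde Y_1$ at the vector $\xi_0$ used
above. For $Z_{0,\eps}$,
\[
\tilde\Phi_g(1)-\Phi_g(1)=\int_0^1\!\int_{(0,\eps]}
\big(e^{-zg(u)}-1+zg(u)\big)Q(dz)\,du\asymp M^{(2)}_\eps .
\]
If the residual is discarded, the term $zg(u)$ is absent, and the difference has
modulus of order $M^{(1)}_\eps$.
\end{proof}

\subsection{Exact observations}

The second main result concerns the transition law of the state. Here each lower
bound holds for one fixed system, even if the surrogate is designed for it.

\begin{theorem}\label{thm:exactopt}
Assume {\rm(S$_\kappa$)} with $\kappa\in(0,1)$, and let $\delta\to0$.
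\begin{itemize}
\item[\rm(i)] For the class of all cascade models in $\cM$, we have
$\Lambda_*(\delta)\le CL^{\max(1+\kappa,3\kappa)}$.
\item[\rm(ii)] For each linear cascade model with $\mu=0$, we have
$\Lambda_*(\delta)\asymp L^{1+\kappa}$.
\item[\rm(iii)] When $P=d=1$, the class $\cM$ contains a cascade model with $\mu=0$
and periodic drift, not depending on $\delta$, for which
$\Lambda_*(\delta)\ge cL^{3\kappa}$.
\end{itemize}
In particular, the exponent in {\rm(i)} is optimal already for scalar systems.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
In Theorem~\ref{thm:exact} take $m=\lceil L\rceil$ and $\eps=cm^{-\gamma}$, with $c$
small. The error is at most $\delta$ for small $\delta$. By Lemma~\ref{lem:rate}, the
rate is $O(L^{(2+\gamma)\kappa})$. This exponent equals $\max(1+\kappa,3\kappa)$ in
general, and $1+\kappa$ for linear models.

\smallskip
\emph{Lower bound in {\rm(ii)}.}
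Take $\xi$ in~\eqref{eq:linearcf} with $\bH^T\xi\ne0$, and suppose that
$E_*(\tilde Z)\le\delta$. Since $\Phi_g(s)\le C(1+s^\kappa)$, \eqref{eq:logs} gives
the premise of~\eqref{eq:linearlower} with $S_0=cL^{1/\kappa}$. Hence
$\lambda(\tilde Z)\ge cL^{1+\kappa}$.

\smallskip
\emph{Proof of {\rm(iii)}.}
We choose a drift whose invariant law on the circle $\R/2\pi\mathbb Z$ has Fourier
coefficients that decay only geometrically. For $\vartheta\in(0,1)$, define
\[
\psi(x)=\frac{1-\vartheta^2}{1-2\vartheta\cos x+\vartheta^2},\qquad
b(x)=-\frac2{\psi(x)}\sum_{j\ge1}\frac{\Phi(j^2)\vartheta^j}{j}\sin jx .
\]
The function $1/\psi$ is entire and $\Phi(j^2)\le j^2\Phi(1)$. So this model lies in
$\cM$ once $\vartheta$ is small enough, and we fix such a $\vartheta$.

Let $\varpi(dx)=\psi(x)dx/2\pi$ and $e_j(x)=e^{ijx}$. Then
$\varpi(e_j)=\vartheta^{|j|}$, and the definition of $b$ gives
\begin{equation}\label{eq:stat}
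\Phi(j^2)\,\varpi(e_j)=ij\,\varpi(be_j),\qquad j\in\mathbb Z .
\end{equation}
This says that $\varpi(\cL e_j)=0$. By Fourier expansion, $\varpi(\cL f)=0$ for every
smooth periodic $f$. The semigroup preserves such functions, so $\varpi$ is
invariant for $X$ modulo $2\pi$.

Next, the law of $X(1)$ on the circle dominates a fixed multiple of Lebesgue
measure, uniformly in the starting point. To see this, fix a compact interval in
$(0,\infty)$ of positive $Q$-measure. With positive probability, $Z$ has a jump with
size in this interval before time one. Condition on $Z$ and on the Brownian
increments outside the first such jump. The position just after that jump has a
wrapped Gaussian density, which is bounded below. The subsequent flow is a circle
diffeomorphism with derivative at most $e^K$, so the density at time one is also
bounded below. The unit-time kernel on the circle therefore contracts total
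variation by a factor $1-c$.

Now suppose that $E_*(\tilde Z)\le\delta$. The process $\tilde X$ modulo $2\pi$ is a
Feller process on a compact space, so it has an invariant law $\tilde\varpi$.
Invariance of the two laws gives
\[
d_{\rm TV}(\varpi,\tilde\varpi)\le(1-c)\,d_{\rm TV}(\varpi,\tilde\varpi)+\delta,
\]
and so $d_{\rm TV}(\varpi,\tilde\varpi)\le C\delta$. Invariance of $\tilde\varpi$ also
gives~\eqref{eq:stat} with $\tilde\Phi$ and $\tilde\varpi$ in place of $\Phi$ and
$\varpi$. Subtracting the two identities, we find that for $j\ge1$,
\[
|\tilde\Phi(j^2)-\Phi(j^2)|\,|\tilde\varpi(e_j)|\le Cj^2\delta,\qquad
|\tilde\varpi(e_j)|\ge\vartheta^j-C\delta .
\]
Let $m=\lfloor cL\rfloor$ with $c$ small. For $j\le m$ and small $\delta$, it follows
that
\[
|\tilde\Phi(j^2)-\Phi(j^2)|\le Cm^2\vartheta^{-m}\delta\le e^{-5m}.
\]
Lemma~\ref{lem:extrap} with $h=1$ now gives $\lambda(\tilde Z)\ge cL^{3\kappa}$.
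\end{proof}

\section{Examples}

In this section, statements about a linear model with noisy observations assume
that it is nontrivial and that $\mu=0$.

\subsection{Normal-Gamma process}

Here $Q(dz)=\nu z^{-1}e^{-az}dz$ with $\nu,a>0$. Condition (S$_0$) holds, and
$N(s)\sim\nu\log s$ is slowly varying. By Theorem~\ref{thm:noisyopt},
\[
\Lambda_n(\delta)\sim3\nu\log\log(1/\delta)\ \text{ for }\cM,\qquad
\Lambda_n(\delta)\sim2\nu\log\log(1/\delta)\ \text{ for a linear model}.
\]
The best error is thus doubly exponentially small in the jump rate.

For a linear model, Corollary~\ref{cor:gauss} shows that the Gaussian residual has
error of order $\eps^2$, while discarding the residual costs at least $c\eps$. In
terms of the law of the data, this answers the question in~\cite{TKG}: the Gaussian
residual does help, although it is not the limit law of the true residual. It needs
a rate asymptotic to $\nu L/2$.

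\subsection{Normal tempered stable process}

Here $Q(dz)$ is proportional to $z^{-1-\kappa}e^{-az}dz$, with $a\ge0$ and
$\kappa\in(0,1)$, so (S$_\kappa$) holds. For a linear model, the Gaussian residual
has error of order $\eps^{2-\kappa}$ and rate of order $\eps^{-\kappa}$. It therefore
needs a rate of order $\delta^{-\kappa/(2-\kappa)}$. The optimal orders with noisy
observations are $L^{2\kappa}$ for a linear model and $L^{3\kappa}$ for $\cM$.

With exact observations, Theorem~\ref{thm:exactopt} shows a transition at
$\kappa=1/2$. For $\kappa\le1/2$, nonlinear cascade models need no higher an order
than linear ones. For $\kappa>1/2$, some of them need order $L^{3\kappa}$, which
exceeds the linear order $L^{1+\kappa}$.

\subsection{Generalised hyperbolic process}

Apart from the Gamma boundary case, the L\'evy density of the generalised inverse
Gaussian subordinator is comparable to $z^{-3/2}$ near zero; see the density formula
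and the Jaeger integral estimates in~\cite{TKG}. Thus (S$_{1/2}$) holds. A rate of
order $L^{3/2}$ suffices for $\cM$ with noisy observations, and for cascade models
with exact observations. This order is optimal in the worst case in both settings.
For a linear model with noisy observations the optimal order is $L$, compared with
$\delta^{-1/3}$ for the Gaussian residual.

\section{Long observation records}

The bounds also show how the rate should grow with the amount of data.

\begin{corollary}\label{cor:long}
Fix $Q$ and let $n\to\infty$.
\begin{itemize}
\item[\rm(i)] Under {\rm(R)}, there is a surrogate of rate $O(N(\log^3n))$ with
$E_n\le1/n$ for all models in $\cM$ that are contractive with a given constant $c_0$.
\item[\rm(ii)] Under {\rm(S$_\kappa$)} with $\kappa>0$, there is a surrogate of rate
$O((\log n)^{\max(1+\kappa,3\kappa)})$ such that the laws of $(X(k))_{k\le n}$ and
$(\tilde X(k))_{k\le n}$ are within $1/n$ in total variation, for all cascade models
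in $\cM$ and all starting points.
\end{itemize}
In either case, take any prior on these models and on the starting point. The
expected total variation distance between the true and surrogate posteriors, given
$Y_1,\dots,Y_n$, is at most $2/n$.
\end{corollary}

\begin{proof}
Take $m=\lceil2\log n\rceil$, with $\eps=c/m$ in~(i) and $\eps=cm^{-\gamma}$ in~(ii).
Part~(i) follows from Theorem~\ref{thm:noisy} and Lemma~\ref{lem:rate}. For~(ii),
Theorem~\ref{thm:exact} gives $E_*\le n^{-2}$ for large $n$, and Lemma~\ref{lem:rate}
gives the rate. Coupling the two Markov chains one step at a time bounds their
distance by $nE_*$.

In both cases, the joint laws of the unknowns and the data are within $1/n$, and so
are the marginal laws of the data. The triangle inequality then gives the bound on
the posteriors.
\end{proof}

\section{Conclusions}

For the analytic systems considered here, a Gauss--Radau rule for the clock attains
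the optimal worst-case order of the jump rate, and it keeps the conditionally
Gaussian form of the noise. A central limit theorem for the residual plays no part.
Indeed, with noisy observations the normal-Gamma process, for which that theorem
fails, is the cheapest of the three examples.

The results have some limits. The cost counts jumps only. Between jumps the surrogate
system is a diffusion, which must still be integrated if the drift is nonlinear. The
lower bounds cover all replacements of the clock, but not approximations that give
up the NVM form. The lower bound in Theorem~\ref{thm:noisyopt}(i) is for a surrogate
that serves the whole class, as is needed when the drift is unknown. We have not
determined whether a single drift can force the same rate with noisy observations.
Multiplicative noise also remains open.

\appendix
\section{A bound on the quadrature nodes}\label{app:nodes}

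For doubling measures, the following bound is a consequence of the spacing
estimates in~\cite{MT}. We give a direct proof under~(R).

\begin{lemma}\label{lem:nodes}
Under {\rm(R)}, there is $C$ such that $\sum_{j=1}^m1/z_j\le Cm^2/\eps$ for all
$m\ge1$ and $\eps\le z_0$.
\end{lemma}

\begin{proof}
Let $\varrho(dz)=zQ(dz)$ on $(0,\eps]$, and put $\varrho_0=\varrho((0,\eps/m^2])>0$.
Let $h$ be a real polynomial of degree at most $m$ with $h(0)=1$. Then
$\cE(zh^2)=0$, so Lemma~\ref{lem:radau} gives
\begin{equation}\label{eq:christoffel}
\int\Pi^2d\varrho=\beta\le\int h^2d\varrho .
\end{equation}
The substitution $z=\eps\sin^2(\theta/2)$ identifies polynomials of degree at most
$m$ with even trigonometric polynomials of degree at most $m$.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes
outside $(-2,2)$. For $y\ge1/2$, let $V_y(\theta)=\sum_j\chi(j/y)e^{ij\theta}$. By
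Poisson summation, for every $A\ge2$ and $k\ge0$,
\begin{equation}\label{eq:kernel}
|V_y^{(k)}(\theta)|\le C_{k,A}\,y^{k+1}(1+y|\theta|)^{-A},\qquad|\theta|\le\pi .
\end{equation}
Take $h=V_{m/2}/V_{m/2}(0)$ in~\eqref{eq:christoffel}. Since $V_{m/2}(0)\ge m$, we have
$h(z)^2\le C(1+m^2z/\eps)^{-A}$. By~(R),
$\varrho((0,z])\le C(1+m^2z/\eps)^a\varrho_0$. Choosing $A>a$ and summing over dyadic
intervals gives
\begin{equation}\label{eq:Pismall}
\int\Pi^2d\varrho\le C\varrho_0 .
\end{equation}

Now let $T(\theta)=\Pi(\eps\sin^2(\theta/2))$ and
\[
\Theta=\max_{|\theta|\le\pi}|T(\theta)|(1+m|\theta|)^{-a},
\]
with the maximum attained at $\theta_*\in[0,\pi]$. Convolution with $V_m/2\pi$
reproduces $T$. So~\eqref{eq:kernel}, with $A>a+1$, gives
\begin{equation}\label{eq:bernstein}
|T^{(k)}(\theta)|\le Cm^k\,\Theta\,(1+m|\theta|)^a,\qquad k=1,2 .
\end{equation}
It follows that $|T|\ge\frac12\Theta(1+m\theta_*)^a$ on an interval of length $c/m$
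in $[0,\pi]$ that contains $\theta_*$, where $c\le1$.

The image $J$ of this interval in the variable $z$ has length at least
$\eps\sin^2(c/2m)$. It lies in $[0,z']$, where
$z'=\eps\min\{1,(1+m\theta_*)^2/m^2\}\ge\eps/m^2$. Condition~(R) at level $z'$
therefore gives $\varrho(J)\ge c(1+m\theta_*)^{-2a}\varrho_0$. Hence
$\int\Pi^2d\varrho\ge c\,\Theta^2\varrho_0$, and~\eqref{eq:Pismall} shows that
$\Theta\le C$. Finally, by~\eqref{eq:bernstein},
\[
\sum_{j=1}^m\frac1{z_j}=-\Pi'(0)=-\frac{2T''(0)}\eps\le\frac{Cm^2}\eps .\qedhere
\]
\end{proof}

\end{document}
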